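# GPS Synchronization with a Random Code: Nearly Tight Memory–Sample Tradeoffs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A GPS receiver locks on a satellite by finding the shift between a known code of length $n$ and a noisy copy of it. Hassanieh, Adib, Katabi and Indyk showed that aliasing solves this problem faster than a full FFT. We ask how cheap synchronization can be, and whether any method can do much better than aliasing.

We answer up to a logarithmic factor in their model: a uniformly random binary code in white Gaussian noise of variance $\sigma\ge1$. Suppose that everything a receiver knows about the code fits in $S$ bits, and that it reads $T$ samples from one period of the signal. We prove that it needs $ST=\Omega(\sigma n)$, even with adaptive sampling and unlimited computation. For $\sigma=o(n/\log^2 n)$, a simple aliasing algorithm uses $O(\sqrt{\sigma n})$ stored bits and $O(\sqrt{\sigma n}\log n)$ operations. Its storage plus time is therefore within $O(\log n)$ of optimal.

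For $\sigma\ge600\ln n$, we extend the bound to a receiver that converses with a server holding the code. It must either upload $\Omega(\sigma)$ bits or download $\Omega(\sigma n/T)$ bits. The first lower bound rests on a new inequality for adaptive sampling through noise. That inequality also strengthens the Schramm–Steif noise sensitivity bound, for bounded functions, from a variance estimate to Gaussian concentration.

**Keywords** GPS, Synchronization, Aliasing, Lower Bounds, Noise Sensitivity

## 1. INTRODUCTION

Before it can compute a position, a GPS receiver must align each satellite's code with a signal that lies far below the noise floor. Correlating at all $n$ shifts with the FFT takes $O(n\log n)$ operations. The QuickSync algorithm of Hassanieh et al. [8] aliases the signal first, so that it needs only a short FFT. It runs in $O(n)$ time for noise variance $\sigma=o(n/\log^2n)$. Using several periods of the signal, it runs in $O(n\sqrt{\log n})$ time for $\sigma=o(n/\log n)$.

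These results leave the true cost of the problem open. About $\sigma\log n$ samples already determine the shift, and the correlation has just one spike. One might hope for a receiver whose whole cost is close to $\sigma\log n$.

We show that for a random code the cost, counted as storage plus time, is instead about $\sqrt{\sigma n}$. The reason is easy to state. A receiver that keeps $S$ bits about the code and looks at a fraction $T/n$ of the signal can check about $ST/n$ of those bits. Noise divides the value of each check by $\sigma$. This suggests that $ST$ must be at least $\sigma n$. Two things stand in the way of a proof.

- **Adaptive sampling.** A receiver may steer toward the part of the code that it remembers. Without noise this works very well. A short window then labels its position, and synchronization behaves like a generic discrete logarithm problem, where adaptive walks achieve $ST^2=\tilde O(n)$ [3, 4]. A proof must show that noise defeats every such strategy.
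- **Interaction.** An assisted receiver may tell a server something about its samples, and get back the information about the code that is most useful for those samples.

**Contributions:** All results about synchronization assume a uniformly random code and white Gaussian noise. The lower bounds are for one period of the signal.

- For $\sigma$ bounded below by any positive constant, a receiver whose only knowledge of the code is $S$ stored bits needs $ST=\Omega(\sigma n)$, however it samples (Theorem 4.2).
- For $\sigma\ge600\ln n$, the same bound holds with any number of rounds of interaction, unless the receiver uploads $\Omega(\sigma)$ bits (Theorem 5.1).
- An aliasing algorithm matches these bounds up to logarithmic factors (Theorem 4.1). It combines known ideas and is included to show tightness.
- We prove a dimension-free inequality of Shearer's type for adaptive algorithms that read noisy bits (Theorem 6.1). It yields Gaussian concentration for the noised version of any bounded function of low revealment (Corollary 6.2).

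## 2. PRIMER: WHAT A RECEIVER PAYS FOR

A receiver spends three resources: signal samples, operations, and storage for information about the code. The stored information may be the code, part of its Fourier transform, a lookup table, or the wiring of a circuit. In assisted GPS it may arrive from a server, and then its size is the length of the download.

Storage has to be counted. A table indexed by the signs of $O(\sigma\log n)$ samples finds the shift in one lookup, but it has $n^{O(\sigma)}$ entries.

As in [8], we model the code as random. Codes with short descriptions, such as Gold codes, are outside the scope of our lower bounds. We also assume that the carrier and Doppler shift have been removed.

## 3. FoldSync

### 3.1 Problem Formulation

The code is $\mathbf c=c_0,\dots,c_{n-1}\in\{-1,1\}^n$. The received signal is
$$x_j=c_{(t+j)\bmod n}+g_j,\qquad j=0,\dots,n-1,$$
where $\mathbf g$ is noise. The goal is to find $t$. The code may be preprocessed before the signal arrives.

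### 3.2 Basics

Aliasing the code into $B$ buckets adds up the chips whose indices agree modulo $B$. The sign of a bucket has correlation about $\sqrt{B/n}$ with each chip in it.

Correlate $L$ consecutive samples with these signs. At the right shift modulo $B$, the result is about $L\sqrt{B/n}$. The noise is about $\sqrt{\sigma L}$. The spike is therefore visible once $BL$ exceeds $\sigma n$ by a logarithmic factor.

### 3.3 The FoldSync Algorithm

The parameters are integers $B\le n/2$ and $L\le n/3$. Let $r=\lceil\ln n/\ln B\rceil$, and fix $r$ distinct primes in $(B,2B]$. Their product exceeds $n$.

**(a) Preprocessing.** For each of these primes $P$ and each $j\in\mathbb Z_P$, store the bit
$$f_j=\operatorname{sign}\sum_{0\le i<n,\ i\equiv j\ (\mathrm{mod}\ P)}c_i,$$
with $\operatorname{sign}0=1$. Then discard the code.

**(b) Full Algorithm.** Run Steps 1–3 for each offset $o\in\{0,L,2L\}$.

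1. **Alias.** For each $P$, alias $x_o,\dots,x_{o+L-1}$ into $P$ buckets.
2. **Correlate.** Using the FFT, compute $a_s=\sum_{k<L}x_{o+k}f_{(s+k)\bmod P}$ for all $s\in\mathbb Z_P$. Let $s_P$ be a maximizer.
3. **Combine.** Find the least $u\ge0$ with $u\equiv s_P\pmod P$ for every $P$. Vote for $(u-o)\bmod n$.

Output the majority of the three votes.

**(c) Runtime.** FoldSync stores at most $2rB$ bits about the code and reads $3L$ samples. It performs $O(r(L+B\log B))$ arithmetic operations.

## 4. GUARANTEES

**(a) Assumptions.** The chips are independent uniform signs. The $g_j$ are independent normal variables with mean zero and *variance* $\sigma$.

A *receiver* is a randomized procedure that reads samples one at a time and outputs a shift. It may choose each position using the values already read. Its computation and working memory are unlimited, but it has no access to the code. Its *success probability on $\mathbf c$* is taken over a uniform shift, the noise and its coins.

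An *$(S,T)$-design* is a list of at most $2^S$ receivers, each reading at most $T$ samples, fixed before the code is drawn. Preprocessing may inspect the whole code and select any receiver on the list. This captures every way of storing $S$ bits about the code. We assume $S\ge1$ for designs.

**(b) Guarantees.** We begin with the algorithm.

**THEOREM 4.1.** *There is a constant $C_0$ such that the following holds for large $n$. If $B\le n/2$, $L\le n/3$ and $BL\ge C_0(\sigma+1)n\ln n$, then for every shift FoldSync is correct with probability at least $1-1/n$ over the code and the noise.*

For $\sigma\ge1$, taking the least admissible $L$ gives $ST=O(\sigma n\log^2n)$. When $B\ge n^{\Omega(1)}$, it gives $ST=O(\sigma n\log n)$. Our main theorem says that no design does much better.

**THEOREM 4.2.** *For every $\sigma_0>0$ there is a constant $C$ with the following property. Let $\sigma\ge\sigma_0$ and fix an $(S,T)$-design. For all but a $2^{-S}$ fraction of codes, every receiver in the design has success probability at most*
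$$\frac2n+\frac{C\,ST}{\sigma n}.$$

If the sample positions are chosen in advance, as in FoldSync, a factor $\log n$ is necessary as well.

**THEOREM 4.3.** *In the setting of Theorem 4.2, suppose that the receivers sample nonadaptively. Then for all but a $2^{-S}$ fraction of codes, every receiver has success probability at most $\bigl(1+CST/(\sigma n)\bigr)/\ln n$.*

Fix a machine model with unit-cost arithmetic in which reading a sample takes one step. Define the *cost* of a program as its length in bits, including all tables, plus its worst-case running time.

**COROLLARY 4.4.** *Let $1\le\sigma=o(n/\log^2n)$. For a $1-o(1)$ fraction of codes, the cheapest program with success probability at least $1/2$ on that code has cost between $\Omega(\sqrt{\sigma n})$ and $O(\sqrt{\sigma n}\log n)$.*

**(c) Combining Multiple Periods.** Averaging $p$ periods with independent noise replaces $\sigma$ by $\sigma/p$. Thus, for $p\le\sigma$, a receiver that averages $p$ periods at each of $T$ positions needs $S\cdot pT=\Omega(\sigma n)$.

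In the other direction, for $1\le\sigma\le n/\ln n$, take
$$B=\lceil\sqrt{\sigma n}\,\rceil,\qquad p=\lceil12C_0\sqrt{\sigma/n}\,\ln n\rceil,\qquad L=\lceil2C_0\sqrt{\sigma n}\,(\ln n)/p\rceil .$$
For large $n$ we have $p\le\sigma$, so Theorem 4.1 applies with variance $\sigma/p$. The total work is $O(\sqrt{\sigma n}\log n)$. This is $O(n)$ at $\sigma=n/\log^2n$ and $O(n\sqrt{\log n})$ at $\sigma=n/\log n$. The two running times of QuickSync are therefore points on one curve.

## 5. ASSISTED GPS & TWO-WAY COMMUNICATION

Now let a server hold the code. The receiver and the server exchange bits for any number of rounds, and the transcript so far determines who speaks next. The receiver may read samples adaptively at any time, and it outputs the shift at the end. Both parties may be randomized.

**THEOREM 5.1.** *There is an absolute constant $C$ such that the following holds for $n\ge8$ and $\sigma\ge600\ln n$. Suppose that the receiver always reads at most $T$ samples, sends at most $U$ bits and receives at most $S$ bits. Then its success probability, averaged over the code, is at most*
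$$\frac3n+\frac C\sigma\Bigl(U+\frac{(S+1)T}{n}\Bigr).$$

Both terms are needed. FoldSync has $U=0$. Alternatively, if $1\le\sigma=o(n/\log n)$, the receiver can upload the signs of $O(\sigma\log n)$ samples and the server can return the shift (§A.1). So, up to logarithmic factors, every successful protocol pays as much as one of these two.

The server may also be viewed as a memory of unlimited size. The theorem then applies to algorithms whose memory addresses depend on the signal through at most $U$ bits, and it charges only for the $S$ bits fetched. A run of QuickSync has this form, with $U\le\lceil\log_2n\rceil$ bits for the winning bucket.

## 6. THE SAMPLING INEQUALITY

Theorem 4.2 follows from a statement that does not involve shifts. Consider a channel with inputs $\pm1$ and output densities $W_+$ and $W_-$. Put
$$w=\frac{W_++W_-}2,\qquad\theta=\frac{W_+-W_-}{W_++W_-},\qquad\kappa=\int\theta^2w,\qquad\varepsilon=\int\min(W_+,W_-).$$
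Thus $W_c=(1+c\theta)w$.

Draw $\mathbf c$ from a distribution $\mu$ on $\{-1,1\}^n$, and pass each $c_i$ independently through the channel to get $X_i$. A randomized algorithm reads coordinates of $X$ adaptively. Its *view* consists of its coins and the positions and values that it reads. Let $P_\mu$ be the law of the view, and let $\pi$ be the uniform distribution on $\{-1,1\}^n$.

The *revealment* $\delta$ is the largest probability that a given coordinate is read, *computed under $\pi$ only*. Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and let $\mathrm{KL}$ denote relative entropy in nats.

**THEOREM 6.1.** *If $\varepsilon>0$, then for every $\mu$,*
$$H^2(P_\mu,P_\pi)\le\frac{128\,\kappa}{\varepsilon^2}\,\delta\,\mathrm{KL}(\mu\|\pi).$$

The proof makes the noise level a complex variable. This produces a bounded analytic function whose value at the origin is controlled by the revealment. Harnack's inequality carries that control to the true noise level.

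For $0<\rho<1$, let $N_\rho F(\mathbf c)$ be the mean of $F$ after each bit of $\mathbf c$ is flipped independently with probability $(1-\rho)/2$.

**COROLLARY 6.2.** *Let $F$ be the expected output of a randomized algorithm on $\{-1,1\}^n$ with revealment $\delta>0$ and outputs in $[0,1]$. Then for all $u>0$,*
$$\Pr_{\mathbf c\sim\pi}\Bigl[\bigl|\sqrt{N_\rho F(\mathbf c)}-\sqrt{\mathbb EF}\bigr|\ge u\Bigr]\le2\exp\Bigl(-\frac{(1-\rho)^2u^2}{256\,\rho^2\delta}\Bigr).$$

The theorem of Schramm and Steif [13] gives $\operatorname{Var}(N_\rho F)\le\delta\rho^2/(1-\rho^2)^2$ for a $[0,1]$-valued function determined with revealment $\delta$. The corollary gives Gaussian tails at the same scale.

All proofs are in the Appendix.

## 7. RELATED WORK

QuickSync [8] is the starting point of this paper. Folding the local code for long-code acquisition goes back at least to XFAST [17]. Andoni et al. [2] combined folding with subsampling to find the shift in $O(n^{0.641})$ time at constant noise, without preprocessing. FoldSync is built from these ideas. The recently announced exact Fourier transform below $n\log n$ [12] concerns only logarithmic factors, and our lower bounds allow unlimited computation.

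The known $\Omega(\sqrt n)$ query bound for shift finding counts collisions between reads of the code and reads of the signal. See [2], and Shang [14], who also gives a quantum algorithm. That argument does not apply once the code has been preprocessed.

The closest lower bound is due to Dinur, Keller and Marmor [5]. They show that *nonadaptive* generic discrete logarithm algorithms with preprocessing need $ST+T^2=\Omega(n)$, using a form of Shearer's inequality and read-$k$ concentration [6]. For adaptive algorithms that bound is false, and $ST^2=\tilde\Theta(n)$ is the right tradeoff [4]. Theorem 4.3 is in the spirit of [5, 6]. Theorem 4.2 shows that in synchronization, any constant amount of noise removes the polynomial advantage of adaptivity.

Hadar, Liu, Polyanskiy and Shayevitz [7] proved tight interactive lower bounds for detecting weak correlation when both parties see all their samples. This corresponds to $T=n$ in Theorem 5.1. What is new here is the factor $T/n$ under adaptive sampling. Weiss, Kochman and Wornell [16] study delay estimation with limited communication. Wang, Hu and Shayevitz [15] design sequences whose phase can be found from few samples.

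We use the notion of revealment from Schramm and Steif [13], and Lemma A.3 is their argument adapted to varying channels. Ahlberg, de la Riva and Griffiths [1] used revealment to obtain superpolynomial concentration in Voronoi percolation. The centering of chips in §A.4 follows the sequential couplings of Marton [10] and the drift method of Lehec [9].

## 8. CONCLUSION

For a random code and $1\le\sigma=o(n/\log^2n)$, synchronization costs $\sqrt{\sigma n}$ in storage plus time, up to one logarithmic factor. Aliasing attains this bound.

Two questions remain open. The first is the exact logarithmic factor for adaptive receivers. The second is the best running time when storage of about $n$ bits is free and may be accessed at arbitrary signal-dependent addresses.

## APPENDIX

## A. PROOFS

We use three standard facts. First, let $\mathbf c\sim\mu$, fix an order of the coordinates, and let $b_i$ be the mean of $c_i$ given the earlier chips. The chain rule and Pinsker's inequality give
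$$\sum_i\mathbb E\,b_i^2\le2\,\mathrm{KL}(\mu\|\pi).\tag{1}$$
Second, for $0\le f\le1$, the triangle inequality in $L^2$ gives
$$\bigl(\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_Qf}\bigr)^2\le2H^2(P,Q),\quad\text{and hence}\quad\mathbb E_Pf\le2\,\mathbb E_Qf+4H^2(P,Q).\tag{2}$$
Third, $2H^2(P,Q)\le\mathrm{KL}(Q\|P)$.

### A.1 Analysis of the FoldSync algorithm

**Proof of Theorem 4.1.** The hypotheses imply $B\ge3C_0\ln n$. The interval $(B,2B]$ contains $\Omega(B/\ln B)$ primes, which is at least $r$ when $C_0$ is large.

The three windows cover disjoint arcs of the code, so at most one wraps from chip $n-1$ to chip $0$. It suffices to show that each window that does not wrap votes correctly. Such a window covers chips $u,\dots,u+L-1$, where $u=(t+o)\bmod n$.

Fix $P$. Let $y_j$ be the sum of the window's chips with index congruent to $j$, and let $L_j$ be their number. With $h=s-u\in\mathbb Z_P$,
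$$a_s=\sum_jy_jf_{j+h}+\eta_s,$$
where $\eta_s$ is normal with mean zero and variance $\sigma L$.

*Case $h\ne0$.* Color $\mathbb Z_P$ with three colors so that $j$ and $j+h$ always differ. Fix one color and condition on all chips whose residues have other colors. The terms with $j$ of the fixed color then form a sum of at most $L$ independent uniform signs. Hoeffding's inequality applies to each of the three sums.

*Case $h=0$.* The variables $Z_j=y_jf_j$ are independent. A sum of $N$ uniform signs has expected absolute value at least $\sqrt{N/3}$, by Hölder's inequality and its fourth moment. Each residue class has $N\le2n/B$ chips. By symmetry within the class, each of its chips satisfies $\mathbb E[c_if_j]\ge1/\sqrt{3N}$. Therefore
$$\mathbb E\sum_jZ_j\ge L\sqrt{B/(6n)}.$$
Since $|Z_j|=|y_j|$, symmetrization gives
$$\mathbb Ee^{\lambda(Z_j-\mathbb EZ_j)}\le\mathbb E\cosh(2\lambda y_j)\le e^{2\lambda^2L_j}.$$

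In both cases $a_s$ is within $O(\sqrt{(\sigma+1)L\ln n})$ of its mean, except with probability $n^{-3}$. There are at most $6rB\le n^2$ such statistics. For large $C_0$, the deviation is less than half of $L\sqrt{B/(6n)}$. Then $s_P\equiv u\pmod P$ for every $P$, and Step 3 recovers $u$. □

**The upload protocol.** The server correlates the signs of $x_0,\dots,x_{L-1}$ with every shift of the code. At the true shift, the terms are independent with mean $\Pr[|g_0|<1]=\Omega(1/\sqrt\sigma)$. At any other shift, the three-coloring argument on $\mathbb Z_n$ bounds the sum by $O(\sqrt{L\ln n})$, except with probability $n^{-3}$. So $L=O(\sigma\log n)$ suffices.

### A.2 Proof of the sampling inequality

We split the channel into two stages. Put $\lambda=\varepsilon/2$ and
$$\nu=\frac{\min(W_+,W_-)}{\varepsilon},\qquad W'_c=\frac{W_c-\lambda\nu}{1-\lambda}.$$
First draw $Y_i$ from $W'_{c_i}$. Then set $X_i=Y_i$ with probability $1-\lambda$, and otherwise draw $X_i$ from $\nu$. The result has the required law.

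Define $w',\theta',\kappa'$ from $W'$ as in §6. We have $(1-\lambda)w'\theta'=w\theta$ and $(1-\lambda)w'=w-\lambda\nu\ge w/2$. Also $W_c\ge2\lambda\nu$ and $\lambda\le1/2$. Hence
$$\kappa'\le\frac{2\kappa}{1-\lambda}\le4\kappa,\qquad W'_c\ge\lambda\nu.\tag{3}$$

Let $\mathbb E_0$ and $\|\cdot\|$ denote expectation and $L^2$ norm when $\mathbf c\sim\pi$. In that case the pairs $(Y_i,X_i)$ are independent. When $\mathbf c\sim\mu$, the relative density of $Y$ is the bounded function
$$h(y)=\mathbb E_{\mathbf c\sim\mu}\prod_i\bigl(1+c_i\theta'(y_i)\bigr).$$
Put $\psi=\sqrt h$, so that $\|\psi\|=1$. Let $E_i$ average out coordinate $y_i$ under $w'$, and define
$$\mathcal I=\sum_i\|\psi-E_i\psi\|^2.$$
The first stage of noise makes $\mathcal I$ small.

**LEMMA A.1.** $\mathcal I\le(2\kappa'/\lambda)\,\mathrm{KL}(\mu\|\pi)$.

PROOF: Let $e_i=\mathbb E_\mu[c_i\mid Y_{-i}]$, where $Y_{-i}$ omits coordinate $i$. Then $h=(E_ih)(1+e_i\theta'(y_i))$. The function $E_i\psi$ is the best approximation to $\psi$ that does not depend on $y_i$. Since $|\sqrt{1+u}-1|\le|u|$ for $u\ge-1$,
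$$\|\psi-E_i\psi\|^2\le\|\psi-\sqrt{E_ih}\|^2\le\kappa'\,\mathbb E_\mu e_i^2 .$$

Give the indices independent uniform labels in $[0,1]$, and order them by label. Define $b_i$ for this order. Let $M_i$ be the set of indices other than $i$ with label below $1-\lambda$, and put $\bar e_i=\mathbb E_\mu[c_i\mid M_i,\mathbf c_{M_i}]$.

By (3), $W'_c=\lambda\nu+(1-\lambda)W''_c$ for some channel $W''$. So $Y_{-i}$ can be generated from $(M_i,\mathbf c_{M_i})$ and independent randomness. Jensen's inequality gives $\mathbb Ee_i^2\le\mathbb E\bar e_i^2$.

With probability $\lambda$, independently of $M_i$, the label of $i$ exceeds $1-\lambda$. Then all of $M_i$ precedes $i$. Jensen's inequality again gives $\mathbb Eb_i^2\ge\lambda\,\mathbb E\bar e_i^2$. Sum over $i$ and apply (1). □

The second stage of noise controls adaptivity.

**LEMMA A.2.** $H^2(P_\mu,P_\pi)\le(4/\lambda)\,\delta\,\mathcal I$.

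PROOF: *Step 1: a family of contractions.* For a complex function $f$ of one coordinate, let $Kf(x)=\mathbb E_0[f(Y_i)\mid X_i=x]$. Put $\rho=\sqrt{1-\lambda}$.

Suppose $\mathbb E_0f=0$, and condition also on whether $Y_i$ was kept in the second stage. The conditional mean is then $f(X_i)$ if it was kept, and $0$ if not. By Jensen's inequality, $\|Kf\|\le\rho\|f\|$.

For general $f$ and complex $z$, define
$$K_zf=\mathbb E_0f+z\,K(f-\mathbb E_0f).$$
The two terms are orthogonal. Thus $\|K_zf\|\le\|f\|$ whenever $|z|\le1/\rho$.

*Step 2: following the algorithm.* Run the algorithm with $\mathbf c\sim\pi$, and start from the function $\psi$. Whenever the algorithm reads a new coordinate $i$, apply $K_z$ in coordinate $i$ and evaluate at the value read. Let $V$ be the final view and $I$ the set of coordinates read. The result is a function $\psi_V^z$ of the unread coordinates of $Y$, and it is a polynomial in $z$.

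Given the past, the next position is fixed and its value has law $w$. By Step 1, applied with the other coordinates held fixed, the expected squared norm does not increase at any read. Therefore
$$\mathbb E_0\|\psi_V^z\|^2\le1\qquad(|z|\le1/\rho),$$
where the norm is taken over the unread coordinates.

At $z=0$ we have $\psi_V^0=E_I\psi$, where $E_I=\prod_{i\in I}E_i$. This has norm at most $1$ for every view. So the polynomial
$$\Phi(z)=\mathbb E_0\langle\psi_V^z,\psi_V^0\rangle$$
satisfies $|\Phi(z)|\le1$ on the disc $|z|\le1/\rho$.

*Step 3: the value at $0$.* The $E_i$ are commuting orthogonal projections. For each fixed set $I$, this gives
$$1-\|E_I\psi\|^2\le\sum_{i\in I}\|\psi-E_i\psi\|^2.$$
Each $i$ belongs to $I$ with probability at most $\delta$. Hence $1-\Phi(0)\le\delta\,\mathcal I$.

*Step 4: the value at $1$.* Given $V$, the coordinates of $Y$ are independent. A read coordinate has its law given $X_i$, and an unread coordinate has law $w'$. Thus $\psi_V^1=\mathbb E_0[\psi\mid V,Y_{I^c}]$. By Jensen's inequality,
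$$\|\psi_V^1\|^2\le\mathbb E_0[h\mid V]=\frac{dP_\mu}{dP_\pi}(V).$$
It follows that $\Phi(1)\le\mathbb E_0\|\psi_V^1\|\le1-H^2(P_\mu,P_\pi)$.

*Step 5: Harnack's inequality.* A nonnegative harmonic function $u$ on a disc of radius $R>1$ about the origin satisfies $u(1)\le\frac{R+1}{R-1}u(0)$. Apply this to $u=1-\operatorname{Re}\Phi$ with $R=1/\rho$:
$$H^2(P_\mu,P_\pi)\le1-\Phi(1)\le\frac{1+\rho}{1-\rho}\bigl(1-\Phi(0)\bigr)\le\frac4\lambda\,\delta\,\mathcal I.\qquad\square$$

**Proof of Theorem 6.1.** The two lemmas and (3) give the constant $32\kappa/\lambda^2=128\kappa/\varepsilon^2$. □

**Proof of Corollary 6.2.** The bit-flipping channel has $\kappa=\rho^2$ and $\varepsilon=1-\rho$. Let $A$ be the set where $\sqrt{N_\rho F}\ge\sqrt{\mathbb EF}+u$. If $A$ is nonempty, let $\mu$ be uniform on it. By (2) and Theorem 6.1,
$$u^2\le2H^2(P_\mu,P_\pi)\le\frac{256\rho^2\delta}{(1-\rho)^2}\ln\frac1{\pi(A)}.$$
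The lower tail is bounded in the same way. □

### A.3 Lower bounds for receivers with stored information

For Gaussian noise, $\theta(x)=\tanh(x/\sigma)$. Hence $\kappa\le(1+\sigma)/\sigma^2$. Also $\varepsilon=\Pr[|g_0|>1]$ increases with $\sigma$. So for $\sigma\ge\sigma_0$ we have $\kappa/\varepsilon^2\le C_1/\sigma$, where $C_1$ depends only on $\sigma_0$.

**Proof of Theorem 4.2.** Fix one receiver. Regard it as an algorithm on the noisy code $X$, with $t$ among its coins. A request for $x_j$ reads $X_{j+t}$, with indices modulo $n$.

Under $\pi$, the signal $\mathbf x$ is independent of $t$. So the revealment is at most $T/n$, and the receiver is correct with probability at most $1/n$. Correctness is a function of the view.

Let $A$ be any set of codes with $\pi(A)\ge2^{-2S}$, and let $\mu$ be uniform on $A$. Then $\mathrm{KL}(\mu\|\pi)\le2S$. By (2) and Theorem 6.1, the average success probability over $A$ is at most
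$$\frac2n+\frac{1024\,C_1ST}{\sigma n}.$$
The set of codes on which this receiver exceeds that bound must therefore have measure below $2^{-2S}$. Take a union bound over the $2^S$ receivers. □

**Proof of Theorem 4.3.** Take $\mu$ as above, and define $b_i$ in the natural order. Fix the coins and $t$. This fixes the set $I$ of coordinates read.

Given the earlier coordinates of $X_I$, the variable $X_i$ has density $(1+e\theta)w$, where $e$ is the conditional mean of $c_i$. Its relative entropy from $w$ is at most $\kappa e^2$. The earlier coordinates are a randomized function of the earlier chips, so $\mathbb Ee^2\le\mathbb Eb_i^2$.

Sum over $I$, average over the coins and $t$, and use (1). This gives
$$\mathrm{KL}(P_\mu\|P_\pi)\le4\kappa ST/n.$$
If the success probability under $\mu$ is $p$, data processing gives $\mathrm{KL}(P_\mu\|P_\pi)\ge p\ln n-\ln2$. Conclude with the same union bound. □

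**Proof of Corollary 4.4.** For the lower bound, take $S=T=\lceil c\sqrt{\sigma n}\rceil$ with $c$ a small constant. The programs of cost less than $S$ form an $(S,T)$-design, so Theorem 4.2 applies.

For the upper bound, take $B=\lceil\sqrt{\sigma n}\rceil$ and $L=\lceil2C_0\sqrt{\sigma n}\ln n\rceil$ in Theorem 4.1. Then $r\le2$. Markov's inequality shows that the success probability is at least $1/2$ on all but a $2/n$ fraction of codes. □

### A.4 Analysis of two-way protocols

We now prove Theorem 5.1. By fixing the coins, we may assume that the protocol is deterministic. By padding, we may assume that it reads exactly $T\le n$ distinct samples. Call their values $v=(v_1,\dots,v_T)$, and put $\delta=T/n$.

**Truncation.** The magnitudes $|x_j|$ are independent of $(\mathbf c,t)$. Since $\sigma\ge600\ln n$, they are all at most $\sigma/4$ except with probability $1/n$. Condition on this event, at a cost of $1/n$ in success probability.

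The channel keeps the form $(1+c\theta)w$, where $w$ is now restricted to $[-\sigma/4,\sigma/4]$ and normalized. We have $|\theta|\le1/4$ and $\int\theta w=0$. Moreover $\int e^{\sigma\theta^2/8}w\le2$. Before truncation this follows from $\sigma\theta^2\le(2+2g^2)/\sigma$, and truncation only lowers the integral.

Let $q$ be a density relative to $w$. Put $\Delta=\int(q\ln q)\,w$ and $\bar\theta=\int\theta qw$. Then
$$\int\theta^2qw\le\frac{8(\Delta+1)}\sigma,\qquad\bar\theta^2\le\frac{48\Delta}\sigma.\tag{4}$$
The first bound is the entropy inequality $\int fqw\le\Delta+\ln\int e^fw$ with $f=\sigma\theta^2/8$. It implies the second when $\Delta>1$. When $\Delta\le1$, write $\bar\theta=\int\theta(q-1)w$ and use Cauchy–Schwarz:
$$\bar\theta^2\le\int(\sqrt q-1)^2w\cdot2\int\theta^2(q+1)w\le\Delta\cdot\frac{48}\sigma.$$

**The null experiment.** Let $P_1$ be the law of $(t,\tau,v)$, where $\tau$ is the transcript. Let $P_0$ be its law when $v\sim w^T$ independently of $(\mathbf c,t)$, and write $\mathbb E_0$ for expectation in that experiment. Under $P_0$ the output is correct with probability at most $1/n$. By (2), it suffices to prove
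$$\mathrm{KL}(P_0\|P_1)=O\Bigl(\frac{U+\delta(S+1)}\sigma\Bigr).\tag{5}$$

The pairs $(v,\mathbf c)$ that produce a given transcript, or a given prefix of one, form a rectangle $A_\tau\times B_\tau$. Put
$$\alpha=\ln\frac1{w^T(A_\tau)},\qquad\beta=\ln\frac1{\pi(B_\tau)}.$$
A bit sent by the receiver splits only the first factor. In the null experiment it raises $\alpha$, in expectation, by a binary entropy, which is less than $1$. The same holds for the server and $\beta$. Thus
$$\mathbb E_0\alpha\le U,\qquad\mathbb E_0\beta\le S.\tag{6}$$

**One transcript.** Fix $\tau$ of positive probability. Let $\mu$ be uniform on $B_\tau$, and let $Q$ be the null law of $(t,v)$ given $\tau$. Under $Q$, the shift is uniform and independent of $v$.

The $k$th sample position $j_k$ is determined by $\tau$ and $v_{<k}$. Put $i_k=(j_k+t)\bmod n$ and $I=\{i_1,\dots,i_T\}$. Each index lies in $I$ with $Q$-probability $\delta$. The likelihood ratio is
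$$\Lambda=\frac{dP_1}{dP_0}=\mathbb E_{\mathbf c\sim\mu}\prod_k\bigl(1+c_{i_k}\theta(v_k)\bigr).$$

We center both the chips and the samples.

For the chips, define $b_i$ in the natural order and put $m_i=c_i-b_i$. These are martingale differences with $|m_i|\le2$. In particular, every nonempty product of distinct $m_i$ has mean zero. By (1), $\sum_i\mathbb Eb_i^2\le2\beta$.

For the samples, let $q_k$ be the density of $v_k$ given $v_{<k}$ under $Q$, relative to $w$. Define $\Delta_k$ and $\bar\theta_k$ from $q_k$ as in (4). The chain rule gives $\mathbb E_Q\sum_k\Delta_k=\alpha$. Put
$$\phi_k=\begin{cases}\theta(v_k)-\bar\theta_k&\text{if }\Delta_k\le1,\\0&\text{otherwise.}\end{cases}$$
Then $|\phi_k|\le1/2$. Given $(t,v_{<k})$, it has mean zero and variance at most $\gamma=16/\sigma$.

For $z\in\mathbb R^n$, define
$$R(z)=\prod_k(1+z_{i_k}\phi_k).$$

**LEMMA A.3** (after Schramm and Steif [13]). *Let $G$ be a bounded function of $(t,v)$, and write $\mathbb E_Q[G\,R(z)]=\sum_J\hat g_J\prod_{i\in J}z_i$. For every $d\ge1$,*
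$$\sum_{|J|=d}\hat g_J^2\le d\,\delta\,\gamma^d\,\mathbb E_QG^2.$$

PROOF: Let $\chi_J=\prod_{k:\,i_k\in J}\phi_k$ if $J\subseteq I$, and let $\chi_J=0$ otherwise. Then $\hat g_J=\mathbb E_Q[G\chi_J]$.

Put $f(z)=\sum_{|J|=d}\hat g_J\prod_{i\in J}z_i$, and let $|f|^2$ be the sum of its squared coefficients. Substitute $z_{i_k}=\phi_k/\sqrt\gamma$ for $k=1,\dots,T$ in turn. Each substituted value has conditional mean zero and variance at most $1$. So the expected sum of squared coefficients never increases.

In the final polynomial, the constant term is $\gamma^{-d/2}Z$, where $Z=\sum_{|J|=d}\hat g_J\chi_J$. The terms of degree $d$ are the original terms with $J\cap I=\emptyset$. Hence
$$\gamma^{-d}\,\mathbb E_QZ^2\le\sum_{|J|=d}\hat g_J^2\,Q[J\cap I\ne\emptyset]\le d\delta|f|^2.$$
Finally, $|f|^2=\mathbb E_Q[GZ]$. Apply Cauchy–Schwarz. □

**LEMMA A.4.** *Let $\xi$ be uniform on $\{-1,1\}^n$. For every multilinear polynomial $f$ and every $\ell\ge1$, we have $\mathbb E|f(m)|^\ell\le\mathbb E|f(2\xi)|^\ell$.*

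PROOF: Replace the $m_i$ by independent $2\xi_i$, starting from the last. Given the earlier chips and the signs already inserted, $|f|^\ell$ is convex in $m_i$, and $m_i\in[-2,2]$ has mean zero. So no replacement lowers the expectation. □

**A coupling.** We have $R(m)\ge0$. It has mean $1$ over $\mathbf c\sim\mu$ for each fixed $(t,v)$, and mean $1$ over $Q$ for each fixed $\mathbf c$. It is therefore the density of a coupling of $\mu$ and $Q$. Write $\tilde{\mathbb E}$ for expectation under this coupling.

For each $(t,v)$, apply Jensen's inequality to $\Lambda$ with the weights $R(m)$. Averaging over $Q$ gives
$$-\mathbb E_Q\ln\Lambda\le\sum_k\tilde{\mathbb E}\ln\frac{1+m_{i_k}\phi_k}{1+c_{i_k}\theta(v_k)}.$$

Under the coupling, given $(\mathbf c,t,v_{<k})$, the sample $v_k$ has density $(1+m_{i_k}\phi_k)q_kw$. We use
$$a\ln(a/a')\le(a-a')+(a-a')^2/a'$$
with $a=1+m_{i_k}\phi_k$ and $a'=1+c_{i_k}\theta\ge3/4$. The conditional mean of the $k$th term is at most
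$$-c_{i_k}\bar\theta_k+\frac43\int(m_{i_k}\phi_k-c_{i_k}\theta)^2q_kw .$$

If $\Delta_k\le1$, then $m_{i_k}\phi_k-c_{i_k}\theta=-b_{i_k}\phi_k-c_{i_k}\bar\theta_k$, so the integral is at most $\gamma b_{i_k}^2+\bar\theta_k^2$. If $\Delta_k>1$, the integral equals $\int\theta^2q_kw\le16\Delta_k/\sigma$. By (4), we obtain
$$-\mathbb E_Q\ln\Lambda\le-\tilde{\mathbb E}\sum_kc_{i_k}\bar\theta_k+\frac{64}\sigma\Bigl(\alpha+\tilde{\mathbb E}\sum_{i\in I}b_i^2\Bigr).\tag{7}$$
It remains to bound the two expectations on the right.

**The quadratic term.** Put $p_i(z)=\mathbb E_Q[\mathbf 1_{i\in I}R(z)]$, so that $p_i(0)=\delta$. By Lemma A.3, its degree-$d$ coefficients have squared sum at most $d\delta^2\gamma^d$.

Bonami's hypercontractive inequality [11, Ch. 9] states that $\|f(\xi)\|_\ell\le(\ell-1)^{d/2}\|f(\xi)\|_2$ for a polynomial of degree $d$ and any $\ell\ge2$. Take $\ell=\ln n$. Then $4\gamma\ell\le1/9$, and Lemma A.4 gives
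$$\|p_i(m)\|_\ell\le\delta\Bigl(1+\sum_{d\ge1}\sqrt d\,(4\gamma\ell)^{d/2}\Bigr)\le2\delta.$$
Apply Hölder's inequality jointly over $i$ and $\mathbf c$, and use $|b_i|\le1$:
$$\tilde{\mathbb E}\sum_{i\in I}b_i^2=\sum_i\mathbb E_\mu[p_i(m)b_i^2]\le2\delta\,n^{1/\ell}(2\beta)^{1-1/\ell}\le6\delta(1+2\beta).\tag{8}$$

**The linear term.** Put $G_i=\sum_k\mathbf 1_{i_k=i}\,\bar\theta_k$ and $\Gamma_i(z)=\mathbb E_Q[G_iR(z)]$.

The $k$th summand of $G_i$ is determined by $(t,v_{<k})$, so the factors of $R$ from $k$ onward average to $1$. When $i_k=i$, the earlier factors do not contain $z_i$. Hence $\Gamma_i$ does not depend on $z_i$, and $\mathbb E_\mu[m_i\Gamma_i(m)]=0$. It follows that
$$\tilde{\mathbb E}\sum_kc_{i_k}\bar\theta_k=\sum_i\mathbb E_\mu[b_i\Gamma_i(m)]=M_\tau+\sum_i\mathbb E_\mu\bigl[b_i(\Gamma_i(m)-\Gamma_i(0))\bigr],\tag{9}$$
where $M_\tau=\sum_i\Gamma_i(0)\,\mathbb E_\mu c_i$.

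By (4), $\sum_i\mathbb E_QG_i^2=\mathbb E_Q\sum_k\bar\theta_k^2\le48\alpha/\sigma$. Lemmas A.3 and A.4 then give
$$\sum_i\mathbb E_\mu\bigl(\Gamma_i(m)-\Gamma_i(0)\bigr)^2\le\frac{48\alpha\delta}\sigma\sum_{d\ge1}d(4\gamma)^d=O\Bigl(\frac{\alpha\delta}{\sigma^2}\Bigr).$$
By Cauchy–Schwarz, the last sum in (9) has absolute value $O(\sqrt{\alpha\delta\beta}/\sigma)$, which is $O((\alpha+\delta\beta)/\sigma)$. Combining this with (7) and (8),
$$-\mathbb E_Q\ln\Lambda\le-M_\tau+O\Bigl(\frac{\alpha+\delta(\beta+1)}\sigma\Bigr).\tag{10}$$

**Averaging over transcripts.** Since $t$ is uniform and independent of $v$ under $Q$, we have $\Gamma_i(0)=\frac1n\mathbb E_Q\sum_k\theta(v_k)$ for every $i$. In the null experiment, $\mathbf c$ and $v$ are independent given $\tau$. Therefore
$$M_\tau=\frac1n\,\mathbb E_0\Bigl[\Bigl(\sum_ic_i\Bigr)\Bigl(\sum_k\theta(v_k)\Bigr)\Bigm|\tau\Bigr].$$
They are also independent without the conditioning, and $\sum_ic_i$ has mean zero. So $\mathbb E_0M_\tau=0$.

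Average (10) over $\tau$ under $P_0$. The left side becomes $\mathrm{KL}(P_0\|P_1)$, and (6) bounds the right side. This proves (5), and with it Theorem 5.1. □
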